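# Deferred Normalization on Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral methods, including spectral feature selection, usually start by normalizing the data. On a stream, the variances or degrees that define the normalization become final only after the data has been discarded. We ask what this delay costs, and find two opposite answers.

For normalizations that are concave in the covariance matrix, it costs nothing. Every concave semidefinite error bound that offline low-rank approximation can guarantee is also guaranteed by a deterministic, mergeable, one-pass sketch with the same rank and constant. In particular, $O(m/\varepsilon)$ words approximate the Pearson correlation matrix of $m$ features to spectral error $\varepsilon m$. This improves the $O(m/\varepsilon^2)$ bound of random projections and is optimal up to the word size.

For the degree normalization of spectral clustering, no sketch does substantially better than storing a random sample. Approximating three well-separated eigenvectors to error $\varepsilon$ in one pass takes $\Omega(m/\varepsilon^2)$ bits. This holds for every polynomially small $\varepsilon$, even when the bound far exceeds the size of an $m\times m$ matrix.

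## 1. INTRODUCTION

Principal components depend on the units in which features are measured, so features are commonly standardized first. Similarly, spectral clustering divides the affinities of each datapoint by its degree. Both steps are trivial in a batch setting. On a stream they are difficult because 1) every arrival changes the normalization of all earlier data, and 2) a direction that was negligible when it was discarded can be dominant under the final normalization.

Huang, Yoo, and Kasiviswanathan [11] meet this obstacle in streaming feature selection. They weight features by ridge regression on the top singular vectors of a *Frequent Directions* sketch [16], after scaling each datapoint to unit length. Their Section 3.5 considers two other regression targets. For the principal components of standardized data, they observe that no strictly streaming construction is apparent. The eigenvectors of the degree-normalized cosine affinity matrix they simply forgo. This suggests a general question: *which normalizations can be deferred until the data is gone, and at what price?*

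**Our Techniques.** Frequent Directions repeatedly discards a multiple of a projection, which is harmless in one fixed geometry. We instead discard a matrix that is small *under its own normalization*. A fixed-point argument finds such a matrix whenever the offline problem is solvable, and concavity preserves the property under addition. Degrees behave differently because future datapoints can reweight past ones selectively. We use this to make the end of a stream query its beginning. Our results are as follows:

(a) For concave normalizations, one pass attains exactly the worst-case guarantees of offline low-rank approximation (Theorem 3.2). This covers standardization, block whitening, and two-sided whitening of images.

(b) At the loss of a constant factor in the error, the sketch for standardized data takes $O(m\ell\log n)$ amortized time per datapoint, where $\ell$ is the sketch size and $n$ the stream length (Theorem 3.4). It yields provably accurate feature weights (Proposition 3.5). Its size is optimal, and concavity cannot be dropped (Proposition 3.6).

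(c) Degree normalization requires $\Omega(m/\varepsilon^2)$ bits in one pass, which sampling essentially matches. Two passes need only $O(m\min\{1/\varepsilon,m\})$ words (Section 4).

Streams arrive in arbitrary order. As is customary for Frequent Directions, upper bounds count real words under exact arithmetic. Lower bounds count bits, and apply to randomized algorithms with a free random string and success probability $2/3$.

## 2. PRELIMINARIES

**Notation.** Vectors are boldface columns and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The cone of $m\times m$ positive semidefinite (PSD) matrices is $\mathbf S_+^m$, ordered by $\preceq$. A symmetric matrix $H$ has eigenvalues $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$, diagonal part $\operatorname{diag}(H)$, positive part $H_+$, and $n_+(H)$ positive eigenvalues. The count $n_+$ is monotone under $\preceq$ and invariant under congruence. Inverses of singular matrices are taken on their ranges.

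A map $\Phi:\mathbf S_+^m\to\mathbf S_+^m$ is *concave* if $\Phi(aC+(1-a)C')\succeq a\Phi(C)+(1-a)\Phi(C')$ for $a\in[0,1]$. It is *homogeneous* if $\Phi(aC)=a\Phi(C)$ for $a\ge0$. A concave homogeneous map is superadditive, $\Phi(C+C')\succeq\Phi(C)+\Phi(C')$, and therefore monotone.

The *parallel sum* [2] of PSD matrices is defined by
$$\mathbf x^\top(S:W)\mathbf x=\min_{\mathbf u}\{\mathbf u^\top S\mathbf u+(\mathbf x-\mathbf u)^\top W(\mathbf x-\mathbf u)\}.$$
It is monotone and concave in $W$, and $S:W\preceq S$. If $W\succ0$ and $H=W^{-1/2}SW^{-1/2}$, then
$$S:W=W^{1/2}H(I+H)^{-1}W^{1/2}.\tag{1}$$

We also use two known results.

**THEOREM 2.1** (Davis–Kahan, in the form of [28]). *Let $H,\tilde H$ be symmetric, and let $\lambda_j(H)$ be at distance at least $\gamma>0$ from the other eigenvalues of $H$. Then their $j$th unit eigenvectors, suitably signed, satisfy $\|\mathbf u_j-\tilde{\mathbf u}_j\|\le2^{3/2}\|H-\tilde H\|/\gamma$.*

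**THEOREM 2.2** ([21, Corollary 2.4 and Theorem 3.2]). *Let $A$ be uniform in $\{\pm1\}^{p\times r}$.*

*(i) There is an absolute $c>0$ such that, for every linear map $\mathcal L\neq0$ on $\mathbf R^{p\times r}\cong\mathbf R^{pr}$ and every vector $\boldsymbol\xi$,*
$$\Pr\big[\|\mathcal L(A)-\boldsymbol\xi\|<\tfrac12\|\mathcal L\|_F\big]\le2\exp\big(-c\|\mathcal L\|_F^2/\|\mathcal L\|^2\big).$$

*(ii) With probability at least $0.9$, $\|A\|=O(\sqrt p+\sqrt r)$.*

## 3. CONCAVE NORMALIZATION ON STREAMS

### 3.1 Problem Formulation

Datapoints $\mathbf y_1,\mathbf y_2,\ldots\in\mathbf R^m$ arrive one at a time, and $C=\sum_t\mathbf y_t\mathbf y_t^\top$ denotes the covariance matrix of those seen so far. Centering reduces to this case. If $\boldsymbol\mu_t$ is the running mean, then $\mathbf y_t$ adds the outer product of $\sqrt{(t-1)/t}\,(\mathbf y_t-\boldsymbol\mu_{t-1})$ to the centered covariance matrix [25].

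A normalization replaces each $\mathbf y_t$ by $\Psi(C)^{-1/2}\mathbf y_t$ for some map $\Psi$. Standardization is the case $\Psi=\operatorname{diag}$. A sketch $S\preceq C$ has spectral error at most $\delta$ after normalization if $C-S\preceq\delta\Psi(C)$. We therefore study error bounds of the form $C-S\preceq\Phi(C)$.

Call $\Phi$ **$\ell$-feasible**, for $1\le\ell\le m$, if the bound can be met offline: for every $C\succeq0$, some symmetric $S$ of rank less than $\ell$ satisfies $C-S\preceq\Phi(C)$. Equivalently,
$$n_+(C-\Phi(C))<\ell\quad\text{for all }C\succeq0.\tag{2}$$

A concave $\ell$-feasible map may be assumed homogeneous. Indeed, concavity and $\Phi(0)\succeq0$ make $\Phi(aC)/a$ nonincreasing in $a$. As $a\to\infty$ it converges to a concave homogeneous map $\Phi_\infty(C)\preceq\Phi(C)$. The inequality $\lambda_\ell(C-\Phi(aC)/a)\le0$ passes to the limit, so $\Phi_\infty$ is also $\ell$-feasible.

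### 3.2 Motivation and Framework

The obvious approach is to standardize with the current variances before each Frequent Directions step, which subtracts the $\ell$th eigenvalue from the larger ones. This can fail badly.

Split the features into one group of size $m/2$ and $\ell-1$ groups of size $g=m/(2\ell-2)$. First send the indicator vector of the large group. In batch $t$, send $2^{t/2}$ times the indicator of each small group. Every batch gives every small group a standardized eigenvalue of at least $g/2$. The large group therefore loses at least $g/2$ per batch until nothing is left. After $2\ell$ batches, the leading component has vanished and the error is $m/2$.

The next lemma identifies what can be discarded safely, whatever data comes later.

**LEMMA 3.1.** *Let $\Phi$ be concave, homogeneous, and $\ell$-feasible. Let $P$ be the projection onto an $\ell$-dimensional subspace $V$. There is a nonzero $\Delta\succeq0$ with range in $V$ such that*
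$$\Delta\preceq\Phi(\Delta+\eta P)\quad\text{for all }\eta>0.$$
*In particular, $\Delta\preceq\Phi(\Delta)$ if $\Phi$ is continuous.*

*Proof.* Let the columns of $U$ be an orthonormal basis of $V$, and fix $\theta>0$. For $X\in\mathbf S_+^\ell$ of trace one, define
$$G(X)=\Phi\big(U(X+\theta I)U^\top\big)+\theta I,\qquad F(X)=\big(U^\top G(X)^{-1}U\big)^{-1}.$$
Both matrices are positive definite. Both are also continuous in $X$. To see this, let $\|X'-X\|\le a\theta$ with $a<1$. Then $X'+\theta I$ lies between $(1-a)(X+\theta I)$ and $(1+a)(X+\theta I)$, and $\Phi$ preserves these inequalities.

Brouwer's theorem, applied to $X\mapsto F(X)/\operatorname{tr}F(X)$, gives $X=\rho F(X)$ for some $\rho>0$. Put $\Delta_\theta=UXU^\top$ and $G=G(X)$. Then
$$G^{-1/2}\Delta_\theta G^{-1/2}=\rho\,G^{-1/2}U(U^\top G^{-1}U)^{-1}U^\top G^{-1/2}=\rho\,\Pi,$$
where $\Pi$ is a projection of rank $\ell$. Since $G\succeq\Phi(\Delta_\theta)$, condition (2) gives
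$$n_+(\rho\Pi-I)=n_+(\Delta_\theta-G)<\ell.$$
This forces $\rho\le1$. Hence $\Delta_\theta\preceq G=\Phi(\Delta_\theta+\theta P)+\theta I$.

Take a sequence $\theta\to0$ along which $\Delta_\theta$ converges to some $\Delta$, necessarily of trace one. For fixed $\eta>0$, eventually $\Delta_\theta+\theta P\preceq\Delta+\eta P$. Then $\Delta_\theta\preceq\Phi(\Delta+\eta P)+\theta I$, and we pass to the limit. ∎

> **Algorithm 1:** GenNormSketch (prototype update)
>
> **Input:** sketch $S$, stored as $BB^\top$, and a new datapoint $\mathbf y$
> **Output:** sketch of rank less than $\ell$
>
> 1. $S\leftarrow S+\mathbf y\mathbf y^\top$ (to merge two sketches, add them instead)
> 2. While $\operatorname{rank}(S)\ge\ell$:
>    - take $\Delta$ from Lemma 3.1 for an $\ell$-dimensional $V\subseteq\operatorname{range}(S)$
>    - $S\leftarrow S-\tau\Delta$, where $\tau$ is largest subject to $\tau\Delta\preceq S$

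**THEOREM 3.2.** *Let $\Phi:\mathbf S_+^m\to\mathbf S_+^m$ be any concave map. The following are equivalent:*

*(i) $\Phi$ is $\ell$-feasible.*

*(ii) A deterministic one-pass algorithm, whose only state is a matrix $B$ with fewer than $\ell$ columns, maintains*
$$0\preceq C-BB^\top\preceq\Phi(C)$$
*at every timestep of every stream, and under arbitrary merges of sketches.*

*Proof.* Clearly (ii) implies (i). For the converse, assume that $\Phi$ is homogeneous and run Algorithm 1. Each subtraction keeps $S$ PSD and lowers its rank, so the loop terminates. The error $E=C-S$ is the sum of the discarded matrices, so $0\preceq E\preceq C$. We claim that
$$E\preceq\Phi(E+\eta C)\quad\text{for all }\eta>0.\tag{3}$$
This holds initially. An insertion leaves $E$ unchanged and increases $C$. A merge preserves (3) by superadditivity.

In a subtraction, $V\subseteq\operatorname{range}(C)$, so $P$ is bounded by a multiple of $C$. Lemma 3.1 and homogeneity then give $\tau\Delta\preceq\Phi(\tau\Delta+\eta C)$ for all $\eta>0$. Adding (3), we get $E+\tau\Delta\preceq\Phi(E+\tau\Delta+2\eta C)$ for all $\eta>0$, which proves the claim.

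Finally, (3) and $E\preceq C$ give $E\preceq(1+\eta)\Phi(C)$. Let $\eta\to0$. ∎

Proving a streaming bound of this kind thus reduces to counting eigenvalues. For example,
$$\Phi(C)=\Big(\min_{0\le k<\ell}\frac{1}{\ell-k}\sum_{j>k}\lambda_j(C)\Big)I$$
is concave and dominates $\lambda_\ell(C)I$. This recovers the guarantee of Frequent Directions [9]. The next corollary gives three data-dependent normalizations.

**COROLLARY 3.3.** *A deterministic mergeable sketch of rank less than $\ell$ maintains $0\preceq C-S\preceq(\omega/\ell)\Psi(C)$ in each of the following cases.*

1. *Standardization: $\Psi(C)=\operatorname{diag}(C)$ and $\omega=m$.*
2. *Block whitening, as in multi-view canonical correlation analysis: $\Psi(C)$ is the block-diagonal part of $C$ for a fixed partition of the features, and $\omega=m$.*
3. *Two-sided whitening, as in [10]: the datapoints are matrices $Y_t$ with $m$ entries, $\Psi(C)=L_1^{1/2}\otimes L_2^{1/2}$ for $L_1=\sum_tY_tY_t^\top$ and $L_2=\sum_tY_t^\top Y_t$, and $\omega=\sqrt m$.*

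*Proof.* The first two maps are linear. In the third, $L_1$ and $L_2$ are linear in $C$, and $L_1^{1/2}\otimes L_2^{1/2}$ is jointly concave [3].

In all cases $\operatorname{range}(C)\subseteq\operatorname{range}\Psi(C)$ and $\operatorname{tr}(\Psi(C)^{-1}C)\le\omega$. In the first two cases this trace equals $\operatorname{rank}\Psi(C)$. In the third, Cauchy–Schwarz gives
$$\sum_t\big\langle L_1^{-1/2}Y_t,\;Y_tL_2^{-1/2}\big\rangle\le\sqrt{\operatorname{rank}(L_1)\operatorname{rank}(L_2)}\le\sqrt m.$$
So fewer than $\ell$ eigenvalues of the normalized covariance matrix exceed $\omega/\ell$, which is (2). ∎

For centered data, let $D=\operatorname{diag}(C)$, which takes $m$ further words to maintain. Omit constant features. The Pearson correlation matrix $R=D^{-1/2}CD^{-1/2}$ and its estimate $\tilde R=D^{-1/2}SD^{-1/2}$ then satisfy
$$0\preceq R-\tilde R\preceq(m/\ell)\,I.\tag{4}$$
When $\ell$ divides $m$, the constant is optimal even offline, as $\ell$ uncorrelated groups of $m/\ell$ identical features show.

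### 3.3 Efficient Matrix Sketching

Algorithm 1 needs a fixed point at every step. Algorithm 2 replaces it with a short iteration and absorbs $\ell$ datapoints at a time.

> **Algorithm 2:** StreamNormSketch (update for the $t$th batch)
>
> **Input:** sketch $B$ and a batch $Y_t\in\mathbf R^{m\times\ell}$
> **Output:** updated sketch $B$
>
> 1. $S\leftarrow[B|Y_t][B|Y_t]^\top$, kept in factored form
> 2. $T\leftarrow\lceil\log_2(2t(t+1))\rceil$ and $W\leftarrow W_0\leftarrow2\Phi(S)$
> 3. For $j=1,\dots,T$: $\;W_j\leftarrow2\Phi(S:W_{j-1})$ and $W\leftarrow(W+W_j)/2$
> 4. $U\Sigma V^\top\leftarrow\mathrm{SVD}(W^{-1/2}[B|Y_t])$
> 5. $B\leftarrow W^{1/2}U\,(\Sigma^2-I)_+^{1/2}$, with zero columns removed

**THEOREM 3.4.** *Let $\Phi$ be concave, homogeneous, and $\ell$-feasible, with $\operatorname{range}(S)\subseteq\operatorname{range}\Phi(S)$ for all $S$. Algorithm 2 keeps fewer than $\ell$ columns and maintains $0\preceq C-BB^\top\preceq5\Phi(C)$. For standardization, it uses $O(m\ell)$ words and $O(m\ell\log n)$ amortized time per datapoint.*

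*Proof.* Consider one update and write $F(X)=2\Phi(S:X)$. This map is monotone and concave. Since $S:W_0\preceq S$, we have $W_1\preceq W_0$, and by induction $W_{j+1}=F(W_j)\preceq W_j$.

If $W_j$ has the same range as $W_0$, then $S:W_j\succeq aS$ for some $a>0$, so $W_{j+1}\succeq aW_0$. Hence all the $W_j$ have the same range. We work inside it, where they are positive definite.

*Bounding the rank.* Apply (2) to $S:W_T$, using $\Phi(S:W_T)=W_{T+1}/2\preceq W_T/2$. This gives $n_+(S:W_T-W_T/2)<\ell$. For $x\ge0$, we have $x/(1+x)>1/2$ exactly when $x>1$. So (1) gives $n_+(S-W_T)<\ell$. Since $W\succeq W_T$, also $n_+(S-W)<\ell$, and this is the number of columns kept.

*Bounding the error.* With $H=W^{-1/2}SW^{-1/2}$, the discarded matrix is $\Delta=W^{1/2}\min(H,I)W^{1/2}$, where the minimum acts on eigenvalues. By (1),
$$S:W\preceq\Delta\preceq W.$$
Step 3 produces the convex combination $W=\sum_{j=0}^Tp_jW_j$, with $p_0=2^{-T}$ and $p_j=2^{j-1-T}$ for $j\ge1$. Concavity and $p_{j-1}\ge p_j/2$ give
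$$F(W)\succeq\sum_{j=1}^Tp_{j-1}W_j\succeq\tfrac12\big(W-2^{-T}W_0\big).$$
Since $S\preceq C$, it follows that
$$\Delta\preceq W\preceq4\Phi(S:W)+2^{1-T}\Phi(S)\preceq4\Phi(\Delta)+\frac{\Phi(C)}{t(t+1)}.$$
Summing over batches and using superadditivity, $E\preceq4\Phi(E)+\Phi(C)\preceq5\Phi(C)$.

*Bounding the time.* For standardization, all the $W_j$ are diagonal. With $Z=[B|Y_t]$, we have $S:W_j=Z(I+Z^\top W_j^{-1}Z)^{-1}Z^\top$. Its diagonal takes $O(m\ell^2)$ time and $O(m\ell)$ space, as does the SVD. ∎

**Remark.** For continuous homogeneous $\Phi$, the constant of Theorem 3.2 can itself be approached in polynomial time. Suppose that $S$ has rank $\ell$ and range $V$ at timestep $t$. Put $\Delta_0=S$. Let $\Delta_{j+1}$ be the largest PSD matrix below $\Phi(\Delta_j)$ with range in $V$, which is a Schur complement [1]. Then
$$\bar\Delta=\sum_{j=0}^T(1+\varepsilon)^j\Delta_{j+1}\preceq\Phi(S)+(1+\varepsilon)\Phi(\bar\Delta).$$
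By induction, every $\Delta_j$ dominates the matrix that Algorithm 1 would subtract from $S$. Hence the largest $\tau$ with $\tau\bar\Delta\preceq S$ is at most $(1+\varepsilon)^{-T}$. Choose $T=O(\varepsilon^{-1}\log(2t/\varepsilon))$ to make this at most $\varepsilon/(t(t+1))$, and subtract $\tau\bar\Delta$. Summing as above gives $E\preceq(1+2\varepsilon)\Phi(C)$.

### 3.4 Comparison with Offline Feature Weights

Apply the ridge regression of [11, Lemma 3.3] to standardized data, with regularization parameter $\alpha\ge0$. If $(\lambda_j,\mathbf u_j)$ are the eigenpairs of $R$, the coefficient vectors and feature weights are
$$\mathbf x_j=\phi(\lambda_j)\mathbf u_j,\qquad\phi(\lambda)=\frac{\sqrt\lambda}{\lambda+\alpha},\qquad w_i=\max_{j\le k}|(\mathbf x_j)_i|.$$
Define $\tilde{\mathbf w}$ in the same way from $\tilde R$. Let $\delta=m/\ell$ for Algorithm 1 and $\delta=5m/\ell$ for Algorithm 2.

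**PROPOSITION 3.5.** *At every timestep at which $\gamma=\min_{j\le k}(\lambda_j-\lambda_{j+1})\ge2\delta$,*
$$\|\mathbf w-\tilde{\mathbf w}\|\le\frac{4\sqrt k\,\delta}{\gamma}\,\|\mathbf w\|.$$

*Proof.* For $j\le k$ we have $\lambda_j\ge\gamma$, so Weyl's inequality gives $1-\delta/\gamma\le\tilde\lambda_j/\lambda_j\le1$. Since $|d\log\phi/d\log\lambda|\le1/2$ and $\delta/\gamma\le1/2$, we get $|\phi(\tilde\lambda_j)/\phi(\lambda_j)-1|\le\delta/\gamma$. With Theorem 2.1, this gives $\|\mathbf x_j-\tilde{\mathbf x}_j\|\le4(\delta/\gamma)\|\mathbf x_j\|$ for suitable signs. Now use $\|\mathbf x_j\|\le\|\mathbf w\|$ and $\|\mathbf w-\tilde{\mathbf w}\|^2\le\sum_{j\le k}\|\mathbf x_j-\tilde{\mathbf x}_j\|^2$. ∎

The bound does not depend on the feature scales or on how they drift.

### 3.5 Discussion on Optimality

**PROPOSITION 3.6.** *Consider one-pass algorithms that output an estimate $\hat R$ of the correlation matrix, with $m$ sufficiently large.*

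*(i) For $1/m\le\varepsilon\le1/10$, the guarantee $\|R-\hat R\|\le\varepsilon m$ requires $\Omega(m/\varepsilon)$ bits.*

*(ii) For any $K\ge1$, the guarantee $\|R-\hat R\|\le K\sum_{j>3}\lambda_j(R)$ requires $\Omega(m^2)$ bits.*

*Proof.* (i) Let $r=\lfloor1/(10\varepsilon)\rfloor$. Stream the columns of a uniform $A\in\{\pm1\}^{m\times r}$ and their negatives, so that $R=AA^\top/r$. Fix a random string on which the algorithm succeeds for at least $2/3$ of the matrices $A$.

We may assume $\hat R$ is symmetric. Let $Q$ project onto its bottom $m-r$ eigenvectors. On success $\lambda_{r+1}(\hat R)\le\varepsilon m$, so $\|QRQ\|\le2\varepsilon m$. As $QRQ$ has rank at most $r$,
$$\|QA\|_F^2=r\operatorname{tr}(QRQ)\le2\varepsilon mr^2\le rm/5<r(m-r)/4.$$
For a fixed $Q$, Theorem 2.2(i) bounds the probability of this event by $2e^{-cr(m-r)}$. With $s$ bits there are at most $2^s$ possible $Q$, so $s=\Omega(mr)$.

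(ii) Given signs $b_{ij}$ for $i<j$, stream all the vectors $\pm(\mathbf e_i+b_{ij}\mathbf e_j)/\sqrt2$. To read $b_{ij}$, append $q=\lceil Km^4\rceil$ copies each of $\pm\mathbf z$, where $\mathbf z$ is the unit-length indicator of $[m]\setminus\{i,j\}$. Then $R_{ij}=b_{ij}/(m-1)$.

Projecting out $\mathbf e_i,\mathbf e_j,\mathbf z$ leaves $R$ with trace at most $m^3/(2q)$. The allowed error is therefore at most $1/(2m)$, and $\hat R$ reveals $b_{ij}$. Recovering an arbitrary one of $\binom m2$ bits from a one-way message takes $\Omega(m^2)$ bits [14]. ∎

A rank-3 offline approximation meets the guarantee in (ii). So Theorem 3.2 is false without concavity, and the relative-error bound of Frequent Directions does not survive standardization.

## 4. DEGREE NORMALIZATION ON STREAMS

### 4.1 Problem Formulation

Let $Y=[\mathbf y_1|\cdots|\mathbf y_n]$ have nonnegative unit columns, as for text or images. The degrees in the cosine affinity graph are $d_j=\langle\mathbf y_j,\sum_t\mathbf y_t\rangle$. With $N=\operatorname{diag}(d_1,\dots,d_n)$, define
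$$M=YN^{-1}Y^\top=\sum_j\mathbf y_j\mathbf y_j^\top/d_j.$$
This matrix has the same nonzero eigenvalues as the random walk matrix $N^{-1}Y^\top Y$. An eigenvector $\mathbf v$ of the latter corresponds to the eigenvector $Y\mathbf v$ of $M$. This is the vector that feature selection needs, since ridge regression on the target $\mathbf v$ returns $(YY^\top+\alpha I)^{-1}Y\mathbf v$.

Call a stream *benign* if $\operatorname{tr}M\le6$ on every prefix and the final matrix satisfies $\lambda_j(M)-\lambda_{j+1}(M)\ge1/5$ for $j=1,2,3$. The task is to output the top three unit eigenvectors of $M$, each to error $\varepsilon$ up to sign.

With two passes this is easy. The first computes $\sum_t\mathbf y_t$. The second either stores $M$ or runs Frequent Directions on the vectors $\mathbf y_j/\sqrt{d_j}$. By Theorem 2.1, $O(m\min\{1/\varepsilon,m\})$ words suffice. In one pass we can sample.

**PROPOSITION 4.1.** *On benign streams, the task can be solved in one pass by storing $O(\varepsilon^{-2}+\log n)$ datapoints.*

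*Proof.* Maintain $\sum_t\mathbf y_t$, and draw an independent uniform $\zeta_j\in[0,1]$ for each datapoint. Keep $\mathbf y_j$ as long as $\zeta_j\le\pi_j=\min\{1,K/d_j\}$ for its current degree. Degrees only increase, so a discarded point is never needed again.

Let $\hat M$ be the sum of $\mathbf y_j\mathbf y_j^\top/(\pi_jd_j)$ over the stored points. It is unbiased, and
$$\mathbb E\|\hat M-M\|_F^2=\sum_j\frac{1/\pi_j-1}{d_j^2}\le\frac{\operatorname{tr}M}{K}\le\frac6K.$$
By Markov's inequality and Theorem 2.1, some $K=O(\varepsilon^{-2})$ gives the required accuracy with probability $0.9$. At each timestep the expected number of stored points is at most $6K$. A Chernoff bound and a union bound keep it at $O(K+\log n)$ throughout with probability $0.9$. ∎

### 4.2 Sampling is Optimal

**THEOREM 4.2.** *For every integer $h\ge1$ there are $c_h,\varepsilon_h>0$ such that the following holds whenever $m^{-h/2}\le\varepsilon\le\varepsilon_h$. Any one-pass algorithm that approximates the third eigenvector of $M$ to error $\varepsilon$ on benign streams uses at least $c_h\,m/\varepsilon^2$ bits.*

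For example, error $1/m$ requires $\Omega(m^3)$ bits. In contrast, $O(m^2)$ words handle any normalization that depends only on $C$ exactly.

The proof hides a random matrix $A$ in a prefix of the stream. A suffix then changes the degrees so that the third eigenvector reveals $A\mathbf x$, for a query $\mathbf x$ chosen from a complete orthogonal system.

*Proof.* Let $p=\lfloor m/6\rfloor$. Let $b$ be the largest number of the form $2\cdot4^j$ satisfying
$$hb\le p\qquad\text{and}\qquad r:=b^h\le(3\cdot8^h\varepsilon)^{-2}.\tag{5}$$
Since $\varepsilon^{-2}\le m^h$, maximality gives $r=\Omega_h(\varepsilon^{-2})$. By taking $\varepsilon_h$ small, we may assume that $b$ exceeds any given absolute constant. All constants in $O(\cdot)$ below are absolute.

Let $A\in\{\pm1\}^{p\times r}$ be uniform, with columns $A_i$ indexed by tuples $i\in[b]^h$. Call $A$ *good* if the bound of Theorem 2.2(ii) holds. Since $p,r\ge b$, a good $A$ satisfies
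$$\|A\|/\sqrt{pr}=O(b^{-1/2}).\tag{6}$$

**The prefix.** Split the first $4p$ features into four blocks of size $p$, and define the unit vectors
$$\mathbf o=\frac{(\mathbf 1,\mathbf 1,\mathbf 1,\mathbf 1)}{\sqrt{4p}},\qquad\mathbf f=\frac{(\mathbf 1,-\mathbf 1,0,0)}{\sqrt{2p}},\qquad\mathbf a_i=\frac{(0,0,A_i,-A_i)}{\sqrt{2p}}.$$
Use $2hb$ further features with basis vectors $\mathbf e_{t,j,\pm1}$, for $t\in[h]$ and $j\in[b]$. For $i\in[b]^h$ and $\sigma\in\{\pm1\}^h$, let
$$\boldsymbol\kappa_{i,\sigma}=h^{-1/2}\sum_{t=1}^h\mathbf e_{t,i_t,\sigma_t},\qquad\chi_\sigma=\prod_{t=1}^h\sigma_t.$$
For each $(i,\sigma)$, stream the pair of points
$$\mathbf y^\pm_{i,\sigma}=\tfrac12\mathbf o+\tfrac1{\sqrt2}\boldsymbol\kappa_{i,\sigma}\pm\tfrac1{\sqrt8}(\mathbf f+\chi_\sigma\mathbf a_i).$$
These are $n_0=2^{h+1}r$ nonnegative unit vectors. The last term cancels within each pair. The average inner product of a fixed $\boldsymbol\kappa_{i,\sigma}$ with all the $\boldsymbol\kappa_{i',\sigma'}$ is $1/(2b)$. So at the end of the prefix every point has the same degree $d_0=n_0(1+1/b)/4$, an integer.

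**The suffix.** Choose columns $\mathbf x^1,\dots,\mathbf x^h$ of a $b\times b$ Hadamard matrix. Call $\mathbf x=\mathbf x^1\otimes\cdots\otimes\mathbf x^h\in\{\pm1\}^r$ a *query*. There are $r$ queries, and they are mutually orthogonal. For the query $\mathbf x$, append $q=d_0\sqrt{2b}$ copies of
$$\mathbf z=(hb)^{-1/2}\sum_{t,j}\mathbf e_{t,j,-x^t_j}.$$
Let $\nu$ be the number of $t$ with $\sigma_t\ne x^t_{i_t}$. Then $\langle\mathbf z,\mathbf y^\pm_{i,\sigma}\rangle=\nu/(h\sqrt{2b})$. The final degree of $\mathbf y^\pm_{i,\sigma}$ is therefore $d_0(1+\nu/h)$, and that of $\mathbf z$ is $q+n_0/(2\sqrt{2b})=q(1+O(1/b))$.

For fixed $i$ and uniform $\sigma$, the count $\nu$ is binomial with parameters $h$ and $1/2$, and $\chi_\sigma=(-1)^\nu x_i$. We need two averages. Convexity of $1/(1+u)$ on $[0,1]$ gives
$$\rho:=\mathbb E\,\frac1{1+\nu/h}\in\Big[\frac23,\frac34\Big].$$
The second average does not vanish:
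$$\beta:=\mathbb E\,\frac{(-1)^\nu}{1+\nu/h}=\frac h{2^h}\int_0^1u^{h-1}(1-u)^h\,du=2^{-h}\binom{2h}h^{-1}\ge8^{-h}.$$
Put $\theta=\beta/\rho\in[8^{-h},1]$.

**The spectrum.** Summing over each pair cancels the cross terms, so $M=M_1+M_2$. Here $M_1$ acts on the span of $\mathbf f$ and the $\mathbf a_i$, and $M_2$ acts on its orthogonal complement. Averaging over $\sigma$ gives
$$M_1=\mu\,(\mathbf f\mathbf f^\top+\mathbf f\mathbf g^\top+\mathbf g\mathbf f^\top+G),\tag{7}$$
where
$$\mu=\frac{\rho}{2(1+1/b)},\qquad\mathbf g=\frac\theta r\sum_ix_i\mathbf a_i,\qquad G=\frac1r\sum_i\mathbf a_i\mathbf a_i^\top.$$
For good $A$, (6) gives $\|G\|=\|A\|^2/(pr)=O(1/b)$ and $\|\mathbf g\|=\theta\|A\mathbf x\|/(r\sqrt p)=O(b^{-1/2})$.

In $M_2$, the coefficient of $\mathbf o\mathbf o^\top$ is $2\mu$, and the suffix contributes $(1-O(1/b))\mathbf z\mathbf z^\top$. By Cauchy–Schwarz, the average of $\boldsymbol\kappa_{i,\sigma}\boldsymbol\kappa_{i,\sigma}^\top$ has norm at most $1/(2b)$. Since $n_0/d_0\le4$, the $\boldsymbol\kappa\boldsymbol\kappa^\top$ terms of $M_2$ have total norm $O(1/b)$, and the $\mathbf o\boldsymbol\kappa^\top$ terms have total norm $O(b^{-1/2})$. Hence
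$$\big\|M-\big(\mathbf z\mathbf z^\top+\rho\,\mathbf o\mathbf o^\top+\tfrac\rho2\,\mathbf f\mathbf f^\top\big)\big\|=O(b^{-1/2}).$$
The eigenvalues of $M$ are thus within $O(b^{-1/2})$ of $1,\rho,\rho/2,0,\dots,0$, and the first three gaps exceed $1/5$.

It remains to check $\operatorname{tr}M=\sum_j1/d_j$ on prefixes. After $j$ complete pairs and at most one more point, every degree is at least $\max\{1,j/2\}$. The trace is then at most $(2j+1)/\max\{1,j/2\}\le5$. Copies of $\mathbf z$ only raise these degrees, and together contribute at most $1$. So the stream is benign for every good $A$ and every query.

**Reading $A\mathbf x$.** By (7),
$$(M-\mu I)(\mathbf f+\mathbf g)=\mu\big(\|\mathbf g\|^2\mathbf f+G\mathbf g\big),$$
which has norm $O(b^{-1/2})\|\mathbf g\|$. Every eigenvalue other than the third is at distance at least $1/5$ from $\mu$. So the component of $\mathbf f+\mathbf g$ orthogonal to the third eigenvector $\mathbf u_3$ also has norm $O(b^{-1/2})\|\mathbf g\|$. As $\|\mathbf f+\mathbf g\|=1+O(\|\mathbf g\|^2)$, a suitable sign of $\mathbf u_3$ gives
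$$\|\mathbf u_3-(\mathbf f+\mathbf g)\|=O(b^{-1/2})\|\mathbf g\|.$$

Orient the algorithm's output to have nonnegative inner product with $\mathbf f$. Subtract its fourth block from its third, multiply by $r\sqrt p/(\theta\sqrt2)$, and call the result $\boldsymbol\xi_{\mathbf x}\in\mathbf R^p$. This linear map has norm $r\sqrt p/\theta$ and sends $\mathbf f+\mathbf g$ to $A\mathbf x$. When the algorithm succeeds, (5) therefore gives
$$\|\boldsymbol\xi_{\mathbf x}-A\mathbf x\|\le\tfrac13\sqrt{pr}+O(b^{-1/2})\|A\mathbf x\|.\tag{8}$$

**Putting it together.** For good $A$, Markov's inequality shows that the algorithm succeeds on at least $r/2$ of the queries with probability at least $1/3$. We can thus fix its random string so that, with probability at least $1/4$ over $A$, the matrix is good and at least $r/2$ queries succeed.

By orthogonality, $\|A\mathbf x\|^2$ averages $pr$ over the queries. At most $r/4$ of them have $\|A\mathbf x\|>2\sqrt{pr}$. So by (8), with probability at least $1/4$ there is a set $\mathcal T$ of $r/4$ queries such that
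$$\sum_{\mathbf x\in\mathcal T}\|\boldsymbol\xi_{\mathbf x}-A\mathbf x\|^2<\tfrac14|\mathcal T|\,pr.\tag{9}$$

The map $\mathcal L(A)=(A\mathbf x)_{\mathbf x\in\mathcal T}$ has $\|\mathcal L\|_F^2=|\mathcal T|pr$ and $\|\mathcal L\|^2=r$. The memory state after the prefix determines all the $\boldsymbol\xi_{\mathbf x}$. For a fixed state and a fixed $\mathcal T$, Theorem 2.2(i) bounds the probability of (9) by $2e^{-cpr/4}$. If the algorithm uses $s$ bits, a union bound gives
$$\tfrac14\le2^s\cdot2^r\cdot2e^{-cpr/4}.$$
Hence $s=\Omega(pr)=\Omega_h(m/\varepsilon^2)$. ∎

## 5. RELATED WORK

Regression on spectral targets was proposed for feature selection by Cai *et al.* [4] and brought to streams in [11]. Frequent Directions is due to Liberty [16]. Ghashami *et al.* [9] give its relative-error bound, its mergeability, and a space lower bound, of which Proposition 3.6(i) is the analogue for correlations. We follow [17] in viewing the sketch as a covariance matrix. Later work studies spectral guarantees [20], random order [12], update time [26], and bit complexity [24]. In all of these, error is measured in a geometry fixed in advance.

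Random linear sketches can be standardized at query time, as Cormode and Dark [6] do to find large correlations. Combined with approximate matrix multiplication [22], this gives spectral error $\varepsilon m$ in $O(m/\varepsilon^2)$ words with constant probability. That is the best earlier bound we know for arbitrary streams, apart from storing $C$. Luo *et al.* [19] rescale by running diagonal statistics before sketching, as a heuristic in their experiments. Yoo *et al.* [27] combine sketching with running estimates of the degrees for spectral clustering. Theorem 4.2 limits the worst-case accuracy of every such method. We know of no earlier form of Theorem 3.2 or Theorem 4.2.

Several of our tools have precedents. For $\Phi=(m/\ell)\operatorname{diag}$ and a subspace in general position, Lemma 3.1 follows from Forster's theorem on radial isotropic position [8], and the fixed point corresponds to Tyler's estimator [23]. Obtaining eigenvectors of homogeneous cone maps from Brouwer's theorem is standard in nonlinear Perron–Frobenius theory [15]. Cohen *et al.* [5] average the iterates of a leverage-score iteration to compute John ellipsoids. Proposition 4.1 is length-squared sampling [7] with moving thresholds. Reconstruction from tensor-product queries appears in lower bounds for contingency tables [13] and itemset sketches [18]. Our construction shows that changing degrees can ask such queries.

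## 6. CONCLUSION

Concave normalizations can be deferred to the end of a stream with no loss against worst-case offline low-rank approximation. This gives a deterministic, space-optimal sketch for standardized data, and with it the streaming feature weights that [11] left open. Degree normalization cannot be deferred cheaply: at every polynomial accuracy, one pass needs about as much memory as a random sample.

Theorem 4.2 concerns the eigenvectors that enter the regression. Whether the resulting feature ranking alone can be computed in less space remains open. So do a finite-precision analysis of Algorithm 2 and the removal of the logarithm from its update time.
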